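# MINIMAX OPTIMALITY OF THE ADAPTIVE WEIGHTS AMONG NORMALIZED LOCAL RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive weights $(t_{j+1}-t_{j-1})/2$ are the standard preconditioner for recovering a trigonometric polynomial of degree $M$ from irregular samples. We ask whether a formula that consults more neighbors can do better. In the worst case over all sampling sets with gaps at most $\delta<1/(2M)$ it cannot, provided that it is a bounded function of a fixed number of neighboring gaps and that its weights add up to one. We compute the resulting minimax condition number exactly when the oversampling rate $1/(2\delta M)$ is an even integer or lies between $1.55$ and $2$. For twofold oversampling it is $(\pi+1)/(\pi-1)\approx1.93$, whereas the classical estimate is $9$. For all other rates above $2$ we obtain an asymptotically sharp bound. The main tool is a sharp $L^1$ Bernstein inequality for nonnegative trigonometric polynomials.

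## 1 Introduction

When a band-limited signal is reconstructed from irregular samples, clusters of sampling points spoil the condition number of the normal equations. The usual remedy is to weight each sample by the length of its Voronoi interval. These adaptive weights cost one subtraction per sample. Combined with conjugate gradients and fast Toeplitz multiplication, they give the ACT algorithm of Feichtinger, Gröchenig and Strohmer [4].

Two matters are left unsettled in Section 4 of [4]. First, the authors report numerical evidence that the adaptive weights are optimal, but have no proof. Second, their estimate for the condition number in terms of the degree $M$ and the maximal gap $\delta$,

$$\left(\frac{1+2\delta M}{1-2\delta M}\right)^2, \tag{1}$$

goes back to [6, 7] and is not claimed to be sharp.

Later work has extended estimates of type (1) to several variables [1]. The best constants on the line known to us are those of Gagnaire [5, Corollary 3.9], which lower the value $9$ for twofold oversampling to about $7.69$. In another direction, weights have been computed from global moment equations [8], and the existence of weights with condition number one is the subject of the theory of scalable frames [9]. Wind-Andersen [12] compares Voronoi weights with optimal weights in the Frobenius norm, for infinitesimal perturbations of a grid.

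Globally computed weights give up the feature that makes the adaptive weights attractive, namely that each weight is read off from a few neighbors. We therefore compare the adaptive weights with their competitors of the same kind.

**The Problem**

Let $\mathcal P_M$, $M\ge1$, be the space of trigonometric polynomials $p(t)=\sum_{|k|\le M}a_ke^{2\pi ikt}$. A sampling set $0\le t_1<\dots<t_r<1$ is extended by $t_{j+r}=t_j+1$, and its gaps are $\ell_j=t_{j+1}-t_j$. Real weights $w_j$ define the Toeplitz matrix

$$(T_w)_{lk}=\sum_{j=1}^rw_je^{-2\pi i(l-k)t_j},\qquad |l|,|k|\le M,$$

for which $\langle T_w\mathbf a,\mathbf a\rangle=\sum_jw_j|p(t_j)|^2$. We set $\operatorname{cond}T_w=\infty$ if $T_w$ is not positive definite. The adaptive weights are $w_j^{\rm ad}=(\ell_{j-1}+\ell_j)/2$, and their matrix is $T_{\rm ad}$.

Fix $0<\delta<1/(2M)$. A *normalized local rule* of order $d\ge1$ is a bounded real function $\Phi$ of $2d$ variables such that the weights

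$$w_j=\Phi(\ell_{j-d},\dots,\ell_{j+d-1}) \tag{2}$$

satisfy $\sum_jw_j=1$ for every sampling set with gaps at most $\delta$. The function $\Phi$ may depend on $M$ and $\delta$. It need not be continuous, symmetric or nonnegative. Simple examples are $t_{j+1}-t_j$ and $(t_{j+d}-t_{j-d})/(2d)$. We judge a rule by

$$K_\Phi(M,\delta)=\sup\{\operatorname{cond}T_w:\ \text{all gaps are at most }\delta\},$$

and write $K_{\rm ad}(M,\delta)$ for the adaptive weights. *Which normalized local rule minimizes $K_\Phi$, and what is the minimum?*

In Section 2 we show that the adaptive weights are a minimizer for all $M$ and all $\delta<1/(2M)$. To describe the minimum, put $\theta=2\pi M\delta$ and

$$\rho(\theta)=\begin{cases}(1-\theta\cot\theta)/\pi,&0<\theta\le\pi/2,\\[2pt](\sin\theta-\theta\cos\theta)/\pi,&\pi/2\le\theta<\pi.\end{cases} \tag{3}$$

Let $\theta_1=2.0287\ldots$ be the point where $\theta\sin\theta$ attains its maximum on $[0,\pi]$. It corresponds to $2\delta M=0.6457\ldots$. In Sections 3 to 5 we prove that $\|T_{\rm ad}-I\|\le\rho(\theta)$ for $\theta\le\theta_1$. The minimum equals $(1+\rho)/(1-\rho)$ if $\pi/2\le\theta\le\theta_1$, or if $\theta=\pi/(2m)$ for a positive integer $m$. For $\theta_1<\theta<\pi$ we obtain only a lower bound.

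A bound of order $\theta^2$ is elementary, since the usual error estimate for the trapezoidal rule and Bernstein's inequality give $\|T_{\rm ad}-I\|\le\theta^2/2$. Quadratic order is also known for the piecewise linear method of [3]. The difficulty lies in the exact constant.

## 2 Local Rules and the Optimality of the Adaptive Weights

A rule of order $d$ cannot see across a cluster of $2d+1$ points. By inserting such clusters we force it to treat each gap in isolation.

**Theorem 1** *Let $M\ge1$ and $0<\delta<1/(2M)$. Every normalized local rule $\Phi$, of any order, satisfies*

$$K_\Phi(M,\delta)\ge K_{\rm ad}(M,\delta).$$

**Proof.** We may assume that $K=K_\Phi(M,\delta)$ is finite. Let $d$ be the order of $\Phi$ and let $N$ be a large integer. The normalization, applied to the full grid of spacing $1/N$, gives $\Phi(1/N,\dots,1/N)=1/N$.

Now remove consecutive points from this grid so as to create a single gap of length $\ell\le\delta$. Let $\alpha_N(\ell)$ be the total weight of the $d$ points to its left, and $\beta_N(\ell)$ that of the $d$ points to its right. The other $N-N\ell+1-2d$ points have weight $1/N$. Hence

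$$\alpha_N(\ell)+\beta_N(\ell)=\ell+\frac{2d-1}{N}. \tag{4}$$

Let $X=\{t_j\}$ be any sampling set with gaps at most $\delta$. Replace each $t_j$ by the cluster

$$C_j=\{(\lfloor Nt_j\rfloor+i)/N:\ 0\le i\le2d\}.$$

For large $N$ the clusters are disjoint modulo $1$ and form a sampling set $X_N$. The gap $\ell_j^N$ between $C_j$ and $C_{j+1}$ is at most $\ell_j$ and tends to $\ell_j$. In particular, all gaps of $X_N$ are at most $\delta$.

Any $2d$ consecutive gaps of $X_N$ include at most one of the $\ell_j^N$. The weights $w$ which $\Phi$ assigns to $X_N$ therefore give $C_j$ the total mass

$$\beta_N(\ell_{j-1}^N)+1/N+\alpha_N(\ell_j^N).$$

Apply $\Phi$ also to the reflected set $-X_N$, and carry the weights back to $X_N$. The resulting weights $\tilde w$ give $C_j$ the total mass

$$\alpha_N(\ell_{j-1}^N)+1/N+\beta_N(\ell_j^N).$$

By (4) the average of these two masses tends to $w_j^{\rm ad}$. Since $\Phi$ is bounded and $C_j$ shrinks to $t_j$, we conclude that

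$$\tfrac12(T_w+T_{\tilde w})\longrightarrow T_{\rm ad}(X)\qquad(N\to\infty).$$

Reflection replaces a Toeplitz matrix by its complex conjugate and so preserves its spectrum. Thus $T_w$ and $T_{\tilde w}$ both satisfy $\lambda_{\max}\le K\lambda_{\min}$. This inequality is preserved under averages and limits, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. Since $T_{\rm ad}(X)$ has unit diagonal, it follows that $\operatorname{cond}T_{\rm ad}(X)\le K$. ■

It remains to compute $K_{\rm ad}$. We shall estimate $\sum_jw_j^{\rm ad}|p(t_j)|^2-\|p\|_2^2$ by the total variation of $|p|^2$, and this variation by $\|p\|_2^2$. We begin with the second step.

## 3 A Bernstein Inequality for the Energy Density

The $L^1$ form of Bernstein's inequality [13, Chapter X] states that $\|F'\|_1\le4\pi M\|F\|_1$ for $F\in\mathcal P_{2M}$. For nonnegative $F$, that is, for $F=|p|^2$, the constant improves by the factor $2/\pi$. We know of no reference for this fact. The proof uses the polar coordinates of Prüfer [10] and the repeated integration by parts familiar from averaging theory.

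**Proposition 1** *If $p\in\mathcal P_M$ and $F=|p|^2$, then*

$$\|F'\|_1\le8M\,\|p\|_2^2. \tag{5}$$

*Equality holds for $p(t)=\cos2\pi Mt$.*

**Proof.** The equality case is immediate. Since $F=(\operatorname{Re}p)^2+(\operatorname{Im}p)^2$, it suffices to prove (5) for real $p$. Put $u(x)=p(x/(2\pi M))$, so that all frequencies of $u$ lie in $[-1,1]$. Let $\langle\cdot\rangle$ denote the mean over a period of $u$. We have to show that

$$\langle|2uu'|\rangle\le\frac4\pi\langle u^2\rangle. \tag{6}$$

Adding an arbitrarily small constant, we may assume that $u$ and $u'$ have no common zero.

Set $q=u+u''$. Parseval's identity gives

$$\langle q^2\rangle\le\langle uq\rangle=\langle u^2\rangle-\langle u'^2\rangle,\qquad\langle(q^{(n)})^2\rangle\le\langle q^2\rangle\quad(n\ge0). \tag{7}$$

Write $u=R\cos\varphi$ and $u'=-R\sin\varphi$ with $R>0$. Then $R'=-q\sin\varphi$ and $\varphi'=1-q\cos\varphi/R$. Consequently, for every $2\pi$-periodic $C^1$ function $\psi$ and for $a=1,2$,

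$$\frac{d}{dx}\big(R^a\psi(\varphi)\big)=R^a\psi'(\varphi)-qR^{a-1}\big(a\psi(\varphi)\sin\varphi+\psi'(\varphi)\cos\varphi\big). \tag{8}$$

*First averaging.* We have $|2uu'|=R^2|\sin2\varphi|$ and

$$|\sin2\varphi|=\frac2\pi-\sum_{m\ge1}b_m\cos4m\varphi,\qquad b_m=\frac4{\pi(4m^2-1)},\qquad\sum_{m\ge1}b_m=\frac2\pi.$$

Choose $\psi(\varphi)=\int_0^\varphi(|\sin2s|-2/\pi)\,ds$ and $a=2$ in (8), and take means. This yields

$$\langle|2uu'|\rangle=\frac2\pi\langle R^2\rangle+\langle qR\chi_0(\varphi)\rangle,\qquad\chi_0=2\psi\sin\varphi+\psi'\cos\varphi. \tag{9}$$

The Fourier series of $\chi_0$ is

$$\chi_0=-\sum_{m\ge1}b_m\Big[\Big(\frac12+\frac1{4m}\Big)\cos(4m-1)\varphi+\Big(\frac12-\frac1{4m}\Big)\cos(4m+1)\varphi\Big].$$

It contains only harmonics of order at least $3$, and the moduli of its coefficients add up to $2/\pi$.

*Repeated averaging.* Let $\chi_{n+1}$ be the primitive of $\chi_n$ with mean zero on $[0,2\pi]$, and put

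$$Z_n=\chi_{n+1}\sin\varphi+\chi_n\cos\varphi.$$

A harmonic $\cos k\varphi$ of $\chi_0$ contributes a vector of length at most $k^{-n}$ to $(\chi_n,\chi_{n+1})$. Therefore

$$|\chi_n|\le\frac2\pi3^{-n},\qquad|Z_n|\le\frac2\pi3^{-n}. \tag{10}$$

By (8) with $a=1$ we have $R\chi_n=\frac d{dx}(R\chi_{n+1})+qZ_n$. Integration by parts gives

$$\langle q^{(n)}R\chi_n\rangle=\langle q^{(n)}qZ_n\rangle-\langle q^{(n+1)}R\chi_{n+1}\rangle.$$

The last term tends to zero as $n\to\infty$, by (7) and (10). Iterating, and applying the Cauchy–Schwarz inequality to the terms with $n\ge1$, we find

$$\langle qR\chi_0\rangle=\sum_{n\ge0}(-1)^n\langle q^{(n)}qZ_n\rangle\le\Big(\max Z_0+\frac1\pi\Big)\langle q^2\rangle. \tag{11}$$

*The leading term.* The function $\chi_0$ is even, $\chi_1$ is odd, and both change sign under translation by $\pi$. Hence $Z_0$ is even and $\pi$-periodic, and it is enough to consider $0\le\varphi\le\pi/2$. There $\psi=\sin^2\varphi-2\varphi/\pi$, so that

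$$\chi_0=\Big(2-\frac{4\varphi}\pi\Big)\sin\varphi-\frac2\pi\cos\varphi,\qquad\chi_1=2-\Big(2-\frac{4\varphi}\pi\Big)\cos\varphi-\frac6\pi\sin\varphi.$$

It follows that

$$Z_0=2\sin\varphi-\frac4\pi\sin^2\varphi-\frac2\pi\le\frac\pi4-\frac2\pi.$$

Now (11) and (7) give $\langle qR\chi_0\rangle\le(\pi/4-1/\pi)\langle uq\rangle$. We insert this and $\langle R^2\rangle=2\langle u^2\rangle-\langle uq\rangle$ into (9), and obtain

$$\langle|2uu'|\rangle\le\frac4\pi\langle u^2\rangle-\Big(\frac3\pi-\frac\pi4\Big)\langle uq\rangle.$$

Since $\pi^2<12$ and $\langle uq\rangle\ge0$, this proves (6). ■

## 4 Reformulation as a Quadrature Error

The sum $\sum_jw_j^{\rm ad}F(t_j)$ is the trapezoidal rule for $\int_0^1F$. We represent its error on each gap by an interpolation formula of the type introduced by M. Riesz [11], see also [2, Chapter 11]. The point is to use the *same* interpolation nodes for gaps of all lengths, so that the coefficients can be compared one by one.

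For $0<\vartheta<\pi$ put $b(\vartheta)=\min(\vartheta,\pi/2)$ and

$$h_\vartheta(\xi)=\frac{\sin\vartheta\xi-\vartheta\xi\cos\vartheta\xi}{\xi\,\sin(b(\vartheta)\xi)},\qquad|\xi|\le1.$$

This function is odd and smooth. Reflecting it about $\pm1$ gives a continuous, piecewise smooth function of period $4$. With $s_n=(n+\frac12)\pi$ we therefore have the absolutely convergent expansion

$$h_\vartheta(\xi)=\sum_{n\ge0}(-1)^n\gamma_n(\vartheta)\sin s_n\xi,\qquad\gamma_n(\vartheta)=2(-1)^n\int_0^1h_\vartheta(\xi)\sin s_n\xi\,d\xi. \tag{12}$$

Evaluation at $\xi=1$ shows that

$$\sum_{n\ge0}\gamma_n(\vartheta)=\pi\rho(\vartheta). \tag{13}$$

**Lemma 1** *Each $\gamma_n$ is nonnegative and nondecreasing on $(0,\theta_1]$.*

**Proof.** For $\vartheta\le\pi/2$ we have

$$h_\vartheta(\xi)=\frac{1-\vartheta\xi\cot\vartheta\xi}{\xi}=\sum_{k\ge1}2\zeta(2k)\Big(\frac\vartheta\pi\Big)^{2k}\xi^{2k-1}.$$

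For $f(\xi)=\xi^{2k-1}$, two integrations by parts and the convexity of $f$ on $[0,1]$ give

$$(-1)^ns_n^2\int_0^1f\sin s_n\xi\,d\xi=f'(1)-(-1)^n\int_0^1f''\sin s_n\xi\,d\xi\ge f'(0)\ge0.$$

So on $(0,\pi/2]$ the function $\gamma_n$ is a power series in $\vartheta$ with nonnegative coefficients.

For $\pi/2<\vartheta\le\theta_1$ we have

$$\partial_\vartheta h_\vartheta(\xi)=\frac{\vartheta\,\xi\sin\vartheta\xi}{\sin(\pi\xi/2)}.$$

We differentiate the classical expansion

$$\cos\vartheta\xi=\frac{\sin\vartheta}\vartheta-\sum_{k\ge1}(-1)^k\frac{2\vartheta\sin\vartheta}{\pi^2k^2-\vartheta^2}\cos\pi k\xi\qquad(|\xi|\le1)$$

with respect to $\vartheta$ and subtract the value at $\xi=0$. The result is the uniformly convergent series

$$\xi\sin\vartheta\xi=\sum_{k\ge1}(-1)^{k-1}A_k(1-\cos\pi k\xi),\qquad A_k=\frac{2(\vartheta\sin\vartheta)'}{\pi^2k^2-\vartheta^2}+\frac{4\vartheta^2\sin\vartheta}{(\pi^2k^2-\vartheta^2)^2}.$$

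Since $(\vartheta\sin\vartheta)'\ge0$ for $\vartheta\le\theta_1$, the $A_k$ are positive and decrease to zero. Moreover,

$$\frac{1-\cos\pi k\xi}{\sin(\pi\xi/2)}=2\sum_{n=0}^{k-1}\sin s_n\xi.$$

We may integrate term by term in (12), because $\sin s_n\xi/\sin(\pi\xi/2)$ is bounded. By orthogonality,

$$\gamma_n'(\vartheta)=2\vartheta\,(A_{n+1}-A_{n+2}+A_{n+3}-\cdots)\ge0.$$

As $\gamma_n$ is continuous at $\pi/2$, the lemma follows. ■

**Proposition 2** *Suppose that all gaps are at most $\delta$ and that $\theta=2\pi M\delta\le\theta_1$. Then every real $F\in\mathcal P_{2M}$ satisfies*

$$\Big|\sum_{j=1}^rw_j^{\rm ad}F(t_j)-\int_0^1F(t)\,dt\Big|\le\frac{\rho(\theta)}{8M}\,\|F'\|_1. \tag{14}$$

**Proof.** Put $G(x)=F(x/(4\pi M))$ and $g=G'$. The frequencies of $g$ lie in $[-1,1]$, and the integral of $|g|$ over the period $4\pi M$ equals $\|F'\|_1$. In the variable $x$ the $j$-th gap is $[c_j-\vartheta_j,c_j+\vartheta_j]$, where $\vartheta_j=2\pi M\ell_j\le\theta$. The error of the trapezoidal rule on this gap is

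$$e_j=\vartheta_j\big(G(c_j-\vartheta_j)+G(c_j+\vartheta_j)\big)-\int_{c_j-\vartheta_j}^{c_j+\vartheta_j}G\,dx=\int_{-\vartheta_j}^{\vartheta_j}s\,g(c_j+s)\,ds. \tag{15}$$

The left side of (14) is $|\sum_je_j|/(4\pi M)$.

Let $I_j=[c_j-b(\vartheta_j),c_j+b(\vartheta_j)]$. This interval lies in the $j$-th gap, so the $I_j$ do not overlap. Define

$$g_n(x)=\frac{(-1)^n}2\big(g(x+s_n)-g(x-s_n)\big).$$

We claim that

$$e_j=\sum_{n\ge0}\gamma_n(\vartheta_j)\int_{I_j}g_n(x)\,dx. \tag{16}$$

By linearity it suffices to take $g(x)=e^{i\xi x}$ with $0<|\xi|\le1$. Then (15) gives

$$e_j=2ie^{i\xi c_j}\,\frac{\sin\vartheta_j\xi-\vartheta_j\xi\cos\vartheta_j\xi}{\xi^2}=i\,h_{\vartheta_j}(\xi)\int_{I_j}e^{i\xi x}\,dx.$$

On the other hand $g_n(x)=i(-1)^n\sin(s_n\xi)\,e^{i\xi x}$, so (16) follows from (12).

We return to the given real $g$. Each $g_n$ has mean zero, and $\int|g_n|\le\int|g|$ over a period. Hence the positive and the negative part of $g_n$ each have integral at most $\frac12\|F'\|_1$. By Lemma 1 we have $0\le\gamma_n(\vartheta_j)\le\gamma_n(\theta)$. Summing (16) over $j$ and using (13), we arrive at

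$$\Big|\sum_je_j\Big|\le\frac12\|F'\|_1\sum_{n\ge0}\gamma_n(\theta)=\frac\pi2\,\rho(\theta)\,\|F'\|_1.$$

Division by $4\pi M$ gives (14). ■

## 5 Sharp Estimates of the Condition Number

We now combine the two propositions and exhibit sampling sets for which nothing is lost.

**Theorem 2** *Let $M\ge1$, $0<\delta<1/(2M)$ and $\theta=2\pi M\delta$, and let $\rho=\rho(\theta)$ be given by (3).*

*(a) If $\theta\le\theta_1$, then every sampling set with gaps at most $\delta$ satisfies*

$$(1-\rho)\|p\|_2^2\le\sum_{j=1}^r|p(t_j)|^2\,\frac{t_{j+1}-t_{j-1}}2\le(1+\rho)\|p\|_2^2\qquad(p\in\mathcal P_M). \tag{17}$$

*(b) If $\pi/2\le\theta\le\theta_1$, or if $\theta=\pi/(2m)$ for a positive integer $m$, then both constants in (17) are best possible, and*

$$\min_\Phi K_\Phi(M,\delta)=K_{\rm ad}(M,\delta)=\frac{1+\rho}{1-\rho}, \tag{18}$$

*where $\Phi$ ranges over the normalized local rules of all orders.*

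*(c) If $\theta\le\pi/2$, then in neither inequality of (17) can $\rho$ be replaced by a number smaller than $\rho\max(\cos\frac\theta2,\sin\theta)$.*

*(d) If $\theta_1<\theta<\pi$, then $K_{\rm ad}(M,\delta)\ge(1+\rho)/(1-\rho)$.*

**Proof.** For (a), apply (14) to $F=|p|^2$ and then use (5).

For the other statements let $m$ be a positive integer with $m\theta<\pi$. Around each of the $2M$ points $n/(2M)$ place, symmetrically, a block of $m$ consecutive gaps of length $\delta$. Fill the remaining arcs with a fine grid, in such a way that the set has period $1/(2M)$.

Take $F(t)=\cos4\pi Mt$, so that $G(x)=\cos x$ in (15). A long gap with center $c$ contributes $-2(\sin\theta-\theta\cos\theta)\cos c$. Modulo $2\pi$ the centers in one block are $(m-1-2i)\theta$ for $0\le i<m$, and their cosines add up to $\sin m\theta/\sin\theta$. The total contribution of the short gaps tends to zero as the grid is refined. Hence

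$$\sum_jw_j^{\rm ad}\cos4\pi Mt_j\longrightarrow-\rho_m(\theta),\qquad\rho_m(\theta)=\frac{1-\theta\cot\theta}\pi\,\sin m\theta. \tag{19}$$

The quotient $\sum_jw_j^{\rm ad}|p(t_j)|^2/\|p\|_2^2$ therefore tends to $1-\rho_m$ for $p=\cos2\pi Mt$, and to $1+\rho_m$ for $p=\sin2\pi Mt$.

If $\theta\ge\pi/2$, then $\rho_1=\rho$. If $\theta=\pi/(2m)$, then $\rho_m=\rho$. Together with (a) and Theorem 1 this proves (b) and (d). For (c), use $m=1$ and also an $m$ with $|m\theta-\pi/2|\le\theta/2$. ■

The same constants govern band-limited functions on the line.

**Corollary 1** *Let $(t_j)_{j\in\mathbb Z}$ be increasing, with $t_j\to\pm\infty$ as $j\to\pm\infty$ and with gaps at most $\delta$. Suppose that $\theta=2\pi\Omega\delta\le\theta_1$. Then every $f\in L^2(\mathbb R)$ of the form $f(t)=\int_{-\Omega}^\Omega\hat f(\xi)e^{2\pi i\xi t}\,d\xi$ satisfies*

$$(1-\rho(\theta))\|f\|_2^2\le\sum_{j\in\mathbb Z}w_j^{\rm ad}|f(t_j)|^2\le(1+\rho(\theta))\|f\|_2^2.$$

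*For the values of $\theta$ in Theorem 2(b), both constants are best possible.*

**Proof.** First let $f$ be a Schwartz function, and put $L=M/\Omega$. The periodization $f_L=\sum_nf(\cdot+nL)$ is a trigonometric polynomial of period $L$ and degree at most $M$, and $f_L-f=O(L^{-2})$ uniformly on $[-L/2,L/2]$. Apply (17), rescaled to period $L$, to the points $t_j$ in $(-L/2,L/2)$ together with $-L/2$, and let $M\to\infty$. This gives the assertion for $f$.

The upper bound extends to all $f$ by density and Fatou's lemma. The sampling operator is then bounded, so the lower bound extends as well.

For sharpness let $0<\Omega'<\Omega$, and use the sets from the proof of Theorem 2 with period $1/(2\Omega')$. Choose a nonzero Schwartz function $\phi$ of bandwidth less than $\min(\Omega',\Omega-\Omega')$. By Poisson summation, $\sum_n|\phi(t+n/(2\Omega'))|^2$ is constant. The quotients for $\phi(t)\cos2\pi\Omega't$ and $\phi(t)\sin2\pi\Omega't$ thus equal the periodic ones, and tend to $1\mp\rho_m(2\pi\Omega'\delta)$. Finally let $\Omega'\to\Omega$. ■

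**Further Discussion**:

1. The factor $\max(\cos\frac\theta2,\sin\theta)$ in Theorem 2(c) is at least $\sqrt3/2$ and tends to $1$ as $\theta\to0$. For high oversampling the worst value of $\|T_{\rm ad}-I\|$ is therefore asymptotic to $\frac\pi3(2\delta M)^2$.

2. For $\theta\le\theta_1$, inequality (17) may be inserted into the standard error estimate for conjugate gradients [4, Proposition 3]. The convergence factor $2\delta M$ of the ACT algorithm [4, Theorem 1] is then replaced by
$$\eta=\frac{\rho}{1+\sqrt{1-\rho^2}},$$
which is asymptotic to $\frac\pi6(2\delta M)^2$. The algorithm itself is unchanged.

3. Additional samples can make the condition number worse. For $\delta=1/(4M)$ the extremal sets arise from the regular grid of $4M$ points by filling every second gap. The grid has $T_{\rm ad}=I$, and the new points raise the condition number to nearly $(\pi+1)/(\pi-1)$.

4. On the same sets, equal weights on the original grid and zero weights elsewhere give $T_w=I$. So the adaptive weights are not optimal for each individual sampling set. Theorem 1 confirms the optimality suggested in [4] in the worst-case sense and within the normalized rules (2). It makes no assertion about rules that are not normalized or that consult an unbounded number of neighbors.

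5. The restriction $\theta\le\theta_1$ enters only through the sign of $(\vartheta\sin\vartheta)'$ in Lemma 1. We have not determined $K_{\rm ad}$ for $\theta_1<\theta<\pi$, nor for those $\theta<\pi/2$ which are not of the form $\pi/(2m)$.

## 6 Numerical Comparison

The table lists rounded values of the formulas above. In every row Theorem 2(b) applies, so the fourth column is the exact minimax value for each degree $M$. The third column is the ratio of the frame bounds in [5, Corollary 3.9], to be compared through Corollary 1.

| $2\delta M$ | estimate (1) | estimate of [5] | exact value (18) | ACT factor in [4] | factor $\eta$ |
|---|---|---|---|---|---|
| $1/8$ | 1.65 | 1.58 | 1.034 | 0.125 | 0.0083 |
| $1/4$ | 2.78 | 2.55 | 1.147 | 0.25 | 0.034 |
| $1/2$ | 9 | 7.69 | 1.934 | 0.5 | 0.163 |
| $3/5$ | 16 | 13.3 | 2.907 | 0.6 | 0.261 |

With twofold oversampling, the number of ACT iterations that guarantees a relative error of $10^{-10}$ in the weighted norm drops from $35$ to $14$.

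## References

[1] B. Adcock, M. Gataric, and A. C. Hansen. Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples. arXiv:1405.3111.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] H. G. Feichtinger and K. Gröchenig. Theory and practice of irregular sampling. In J. Benedetto and M. Frazier, editors, *Wavelets: Mathematics and Applications*, pages 305–363. CRC Press, 1993.

[4] H. G. Feichtinger, K. Gröchenig, and T. Strohmer. Efficient numerical methods in non-uniform sampling theory. *Numer. Math.*, 69:423–440, 1995.

[5] J. Gagnaire. Quantitative sampling inequalities and irregular Gabor frames with applications to the asymmetric hyperbolic secant. arXiv:2612.03443.

[6] K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.*, 59:181–194, 1992.

[7] K. Gröchenig. A discrete theory of irregular sampling. *Linear Algebra Appl.*, 193:129–150, 1993.

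[8] M. Kircheis and D. Potts. Fast and direct inversion methods for the multivariate nonequispaced fast Fourier transform. arXiv:2302.00414.

[9] G. Kutyniok, K. A. Okoudjou, F. Philipp, and E. K. Tuley. Scalable frames. arXiv:1204.1880.

[10] H. Prüfer. Neue Herleitung der Sturm-Liouvilleschen Reihenentwicklung stetiger Funktionen. *Math. Ann.*, 95:499–518, 1926.

[11] M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.*, 23:354–368, 1914.

[12] E. Wind-Andersen. Alias geometry and density compensation in perturbed Fourier sampling. arXiv:2611.02379.

[13] A. Zygmund. *Trigonometric Series, Vol. II*. Cambridge Univ. Press, 1959.
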